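# Step sizes and error bounds in a multi-step method for triple hierarchical variational inequalities with semialgebraic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-step methods for triple hierarchical variational inequalities treat each constraint by a forward-backward step with its own step size. Their two vanishing parameters are tuned to the exponent of a Hölder error bound. We ask whether this tuning has to depend on the step sizes. For semialgebraic data in finite dimensions it does not. An error bound at one vector of step sizes gives convergence, under the corresponding tuning, for all admissible step sizes that are constant or vary slowly in a compact box. This holds although the error bound itself need not carry over. For semialgebraic constraints we prove that it carries over when the common solution set is a polyhedron. On the other hand, for every compact convex semialgebraic set $Z\subset\mathbb R^k$ that is not a polytope, there is a semialgebraic system in $\mathbb R^{k+2}$ with solution set $Z\times\{0\}$ whose best exponent changes with the step sizes. An example in $\mathbb R^3$ shows that the convergence theorem fails without semialgebraicity.

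**MSC:** Primary 47J20; 47H09; secondary 47H05; 14P10; 65K15

**Keywords:** triple hierarchical variational inequalities; variational inclusions; Hölder error bound; step sizes; semialgebraic mappings; polyhedra

## 1 Introduction

Ceng, Pang and Wen [1] studied a triple hierarchical variational inequality with four kinds of constraints. Each can be written as $0\in Rx+Bx$, with $R$ maximal monotone and $B$ inverse strongly monotone. Throughout, $H$ is a finite-dimensional Euclidean space and $C\subset H$ is nonempty, closed and convex.

**Equilibrium problem**

For a generalized mixed equilibrium problem with data $(\Theta,\varphi,A)$ as in [1], take $B=A$ and, for $x\in C\cap\operatorname{dom}\varphi$,
$$Rx=\{u:\Theta(x,y)+\varphi(y)-\varphi(x)\ge\langle u,y-x\rangle\ \ \forall y\in C\}.$$
The auxiliary mapping $T_r^{(\Theta,\varphi)}$ of [1] is the resolvent of $R$; compare [2].

**Variational inclusion problem**

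This already has the required form. We take $B$ to be defined on all of $H$.

**Split feasibility problem**

For a solvable problem $x\in C$, $Ax\in Q$, take $R=N_C$, the normal cone, and $B=A^*(I-P_Q)A$.

**Fixed point problem**

For a strict pseudocontraction $T$, take $R=0$ and $B=I-T$.

All four cases are covered by the following formulation.

**Problem 1.1** For $i=1,\dots,m$, let $R_i$ be maximal monotone and let $B_i:H\to H$ be $\eta_i$-inverse strongly monotone, with $\eta_i=\infty$ if $B_i=0$. Let $F:H\to H$ be Lipschitzian and $\eta$-strongly monotone, $S:H\to H$ nonexpansive and $V:H\to H$ a $\rho$-contraction. Let $\mu>0$ and $0<\gamma\le\mu\eta$. Assume that
$$\Omega:=\bigcap_{i=1}^m(R_i+B_i)^{-1}0\ne\emptyset,\qquad \Xi:=\mathrm{VI}(\Omega,\mu F-\gamma S)\neq\emptyset .$$
Find the unique point $x^*$ of $\mathrm{VI}(\Xi,\mu F-\gamma V)$.

A *step vector* is an element $\lambda$ of $\Lambda=\prod_i(0,2\eta_i)$. It defines the multi-step operator and its residual,
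$$W_\lambda=J_{R_m,\lambda_m}(I-\lambda_mB_m)\cdots J_{R_1,\lambda_1}(I-\lambda_1B_1),\qquad D_\lambda=I-W_\lambda,$$
where $J_{R,t}=(I+tR)^{-1}$. For $q\ge1$, we say that $\lambda$ satisfies $(\mathrm E_q)$ if on every bounded set there is $k>0$ with
$$\|D_\lambda x\|\ge k\,d(x,\Omega)^q. \tag{$\mathrm E_q$}$$
We write $q(\lambda)$ for the infimum of such $q$.

The algorithm of [1] gives the two upper levels the weights $\epsilon_n$ and $\epsilon_n\delta_n$. As in [3, 4], the requirement $\epsilon_n=o(\delta_n^q)$ ties these weights to the exponent of an error bound. Related multilevel schemes appear in [5, 6]. In [1], the step sizes range freely over compact intervals, while the error bound is imposed on the single mapping $T$. The gap is bridged by the assumption $\|x_n-y_n\|=o(\epsilon_n^2)$ on the unknown iterates. The natural place for the error bound is $W_\lambda$, which raises the following question.

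**Problem 1.2** Suppose that one step vector satisfies $(\mathrm E_q)$. Does the tuning $\epsilon_n=o(\delta_n^q)$ work for the other step vectors? Do they satisfy $(\mathrm E_q)$?

The closest results we know concern regularity of products and averages of operators. Cegielski, Reich and Zalas [7] showed that linear regularity passes to such combinations when the family of fixed point sets is linearly regular. Borwein, Li and Tam [8] and Csetnek, Eberhard and Tam [9] treated Hölder regularity, with a loss in the exponent. Applied to Problem 1.2, their technique gives the exponent $2q-1$; see Remark 2.1.

We answer both questions for semialgebraic data.

- The first answer is yes, for every $\Omega$, under the slow-variation conditions of Theorem 3.1.
- The second answer is yes when $\Omega$ is a polyhedron (Theorem 3.2).
- Polyhedrality is the exact dividing line among compact sets, once two extra dimensions are allowed. The bad step vectors can even contain an open set (Theorem 3.3).

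Both positive results come from comparing two semialgebraic curves at two different scales (Lemma 2.5). Example 3.1 shows that semialgebraicity cannot be dropped from Theorem 3.1.

## 2 Preliminaries

A *box* is a product of compact intervals contained in $\Lambda$. Given $(x,\lambda)$, put
$$x^0=x,\qquad x^i=J_{R_i,\lambda_i}(I-\lambda_iB_i)x^{i-1},\qquad u_i=\frac{x^{i-1}-x^i}{\lambda_i},\qquad |u|^2=\sum_i\|u_i\|^2 .$$
We call the $u_i$ the *displacements* of $(x,\lambda)$. They satisfy
$$D_\lambda x=\sum_i\lambda_iu_i,\qquad u_i-B_ix^{i-1}\in R_ix^i .$$
The first lemma collects standard estimates; compare [9, Lemma 4.3] and [10].

**Lemma 2.1** *Let $\Lambda_0$ be a box. There is $L>0$ with the following properties. Let $\lambda,\lambda'\in\Lambda_0$ and $p\in\Omega$, and let $u_i$ and $v_i$ be the displacements of $(x,\lambda)$ and $(y,\lambda')$. Then*

(a) *$W_\lambda$ is nonexpansive, $\operatorname{Fix}W_\lambda=\Omega$, and $|u|^2\le L\langle D_\lambda x,x-p\rangle$;*

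(b) $\langle u_i-v_i,x-y\rangle\ge-L(|u|^2+|v|^2)$;

(c) $-L|u|^2\le\langle u_i,x-p\rangle\le L\langle D_\lambda x,x-p\rangle$;

(d) $\|W_\lambda x-W_{\lambda'}x\|\le\|\lambda-\lambda'\|\,|u|$.

*Proof* Put $b=B_ix^{i-1}-B_iy^{i-1}$ and $c=\lambda_iu_i-\lambda_i'v_i$. Monotonicity of $R_i$ gives
$$\langle u_i-v_i,x^i-y^i\rangle\ge\langle b,x^{i-1}-y^{i-1}-c\rangle\ge-\frac{\|c\|^2}{4\eta_i}. \tag{2.1}$$
For $\lambda=\lambda'$ it follows that
$$\|x^{i-1}-y^{i-1}\|^2-\|x^i-y^i\|^2\ge\lambda_i^2\Big(1-\frac{\lambda_i}{2\eta_i}\Big)\|u_i-v_i\|^2 .$$
Summing over $i$ proves nonexpansiveness. With $y=p$, it also proves the rest of (a), because $\|x-p\|^2-\|W_\lambda x-p\|^2\le2\langle D_\lambda x,x-p\rangle$.

Part (b) follows from (2.1), $\|x^i-x\|=O(|u|)$ and $\|y^i-y\|=O(|v|)$. Taking $y=p$ gives the lower bound in (c). The upper bound then follows from (a) and $D_\lambda x=\sum\lambda_iu_i$.

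Finally, $x^i$ is the resolvent at $x^{i-1}$ of the translated operator $R_i+B_ix^{i-1}$. By the resolvent identity, replacing $\lambda_i$ by $\lambda_i'$ moves it by at most $|\lambda_i-\lambda_i'|\,\|u_i\|$. The later steps are nonexpansive, so (d) follows. □

In particular, $D_\lambda$ is monotone and $D_\lambda x$ is jointly continuous. By compactness, for bounded $x$ and $\lambda$ in a box,
$$D_\lambda x\to0\quad\Longrightarrow\quad d(x,\Omega)\to0. \tag{2.2}$$

**Remark 2.1** By (d) and (a), $\|D_{\lambda'}x\|^2=O(|u|^2)=O(\|D_\lambda x\|\,d(x,\Omega))$. Thus $(\mathrm E_q)$ for $\lambda'$ implies $(\mathrm E_{2q-1})$ for $\lambda$. This is the argument of [9, Theorem 4.10].

**Lemma 2.2** *Let $E:H\to H$ be continuous and strongly monotone, $p\in\Omega$ and $r_0>0$. There is a unique pair $(x,\tau)$ with $\|x-p\|\le r_0$, $\tau\ge0$, $\tau=0$ if $\|x-p\|<r_0$, and*
$$D_\lambda x+Ex+\tau(x-p)=0 .$$
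*Moreover, $\|D_\lambda x\|\le\|Ex\|$ and $\langle D_\lambda x,x-p\rangle+\tau\|x-p\|^2=\langle Ex,p-x\rangle$.*

*Proof* The point $x$ solves the variational inequality for $D_\lambda+E$ on the ball. The norm estimate follows from $\langle D_\lambda x,x-p\rangle\ge0$. □

**Lemma 2.3** *Suppose that all $B_i=0$, and fix $\lambda$. Let $r=d(\bar x,\Omega)>0$ and $\bar u_i\in R_i\bar x$. Put $\bar u=\sum\lambda_i\bar u_i$ and $U^2=\sum\|\bar u_i\|^2$. For some $L$ depending only on $\lambda$,*
$$\langle D_\lambda y-\bar u,y-\bar x\rangle\ge-LU^2,\qquad\forall y\in H. \tag{2.3}$$
*Furthermore, some $y$ satisfies $\|y-\bar x\|\le r/2$ and $\|D_\lambda y\|\le\|\bar u\|+2LU^2/r$.*

*Proof* Let $v_i\in R_iy^i$ be the displacements of $(y,\lambda)$. Telescoping and monotonicity give
$$\langle D_\lambda y,y-\bar x\rangle-\tfrac12\sum\lambda_i^2\|v_i\|^2\ge\sum\lambda_i\langle v_i,y^i-\bar x\rangle\ge\sum\lambda_i\langle\bar u_i,y^i-\bar x\rangle=\langle\bar u,y-\bar x\rangle+O(U|v|).$$
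Young's inequality yields (2.3).

Now solve $D_\lambda y=\varepsilon(\bar x-y)$ with $\varepsilon=(2\|\bar u\|+4LU^2/r)/r$. By (2.3),
$$\varepsilon\|y-\bar x\|^2\le\|\bar u\|\|y-\bar x\|+LU^2 .$$
This forces $\|y-\bar x\|\le r/2$, and hence $\|D_\lambda y\|\le\varepsilon r/2$. □

A mapping is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. We use four standard facts [11, 12].

- Sets defined from semialgebraic ones by first-order formulas are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A bounded semialgebraic curve on $(0,t_0)$ has, near $0$, a convergent Puiseux expansion in nonnegative rational powers of $t$ with a common denominator.
- A semialgebraic function on $\mathbb R^k$ is $C^2$ on a dense open set with finitely many components.

**Lemma 2.4** *Let $t$ and $\epsilon$ be positive semialgebraic functions on a semialgebraic set $\mathcal A$. Suppose that $t\to0$ and $\epsilon/t^q\to0$ along some sequence in $\mathcal A$. Then $\mathcal A$ contains a semialgebraic curve, parametrized by $t\in(0,t_0)$, on which $\epsilon=O(t^{\bar q})$ for some $\bar q>q$.*

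*Proof* Let $\phi(t)$ be the infimum of $\epsilon$ on the level set of $t$. This is a semialgebraic function defined for all small $t>0$, and $\liminf\phi(t)/t^q=0$. Hence $\phi(t)=O(t^{\bar q})$ for some rational $\bar q>q$. Select points with $\epsilon<\phi(t)+t^{\bar q}$. □

**Lemma 2.5** (Two scales) *Let $\nu>0$ be rational. Let $u_i,v_i,X,Y$ be bounded semialgebraic curves in $H$, with $u_i(t),v_i(t)=o(t^{\nu/2})$ as $t\downarrow0$. Let $\lambda_i(t)\to\lambda_i^0>0$ and $\lambda_i'>0$. For $\zeta>0$, put*
$$P_i=\langle u_i(\zeta t),Y(t)\rangle,\quad Q_i=\langle v_i(t),X(\zeta t)\rangle,\quad P=\sum_i\lambda_i(\zeta t)P_i,\quad Q=\sum_i\lambda_i'Q_i .$$
*It is impossible that, for every fixed $\zeta>0$,*
$$P_i+Q_i\le o(t^\nu)\ \ (1\le i\le m),\qquad Q\ge(\zeta-o(1))t^\nu,\qquad P\ge-o(Q). \tag{2.4}$$

*Proof* Suppose that (2.4) holds. Multiplying Puiseux series gives
$$P_i=\sum_\ell P_{i,\ell}(\zeta)t^\ell,\qquad Q_i=\sum_\ell Q_{i,\ell}(\zeta)t^\ell,$$
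where each coefficient is a finite linear combination of powers of $\zeta$. Let $\ell$ be the least exponent for which one of these coefficients is not identically zero. The second condition in (2.4) forces $\ell\le\nu$.

All exponents in the expansions of $u_i$ and $v_i$ exceed $\nu/2$. Therefore $P_{i,\ell}$ contains only powers $\zeta^j$ with $j>\nu/2$, and $Q_{i,\ell}$ only powers with $j<\nu/2$. Dividing (2.4) by $t^\ell$ and letting $t\downarrow0$, we obtain on $(0,\infty)$
$$P_{i,\ell}+Q_{i,\ell}\le0,\qquad\sum_i\lambda_i^0P_{i,\ell}\ge0,\qquad\sum_i\lambda_i'Q_{i,\ell}\ge0 .$$

Suppose that some $P_{i,\ell}$ is nonzero, and let $\zeta^j$ be the highest power occurring in any of them. Let $\zeta\to\infty$. The first inequality shows that the coefficient of $\zeta^j$ in each $P_{i,\ell}$ is nonpositive. The second shows that a positive combination of these coefficients is nonnegative. So they all vanish, a contradiction.

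Thus every $P_{i,\ell}$ is zero. The first and third inequalities now show that every $Q_{i,\ell}$ is zero, contrary to the choice of $\ell$. □

## 3 Algorithms and convergence results

**Algorithm 3.1** Fix $\beta\in(0,1)$ and $x_1\in H$. Given step vectors $\lambda^n$ and $\epsilon_n,\delta_n\in(0,1]$, compute
$$\begin{cases}y_n=\beta x_n+(1-\beta)W_{\lambda^n}x_n+e_n,\\ x_{n+1}=\epsilon_n\gamma\big(\delta_nVx_n+(1-\delta_n)Sx_n\big)+(I-\epsilon_n\mu F)y_n,\end{cases}\tag{3.1}$$
where $\|e_n\|\le\alpha_n(1+\|x_n\|)$.

This includes Algorithm 3.1 of [1] with constant $\beta_n$. The last factor of $W_{\lambda^n}$ is then $I-\frac{\sigma_n}{1-\beta}(I-T)$. The term $e_n$ accounts for the Tikhonov regularization in the split feasibility step, with a constant factor absorbed into $\alpha_n$.

**Theorem 3.1** *In Problem 1.1, let $R_i,B_i,F,S,V$ be semialgebraic. Suppose that one step vector $\lambda'$ satisfies $(\mathrm E_q)$. Let $\{\lambda^n\}$ lie in any box $\Lambda_0$, and assume that*

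(C1) *$\delta_n\to0$, $\epsilon_n=o(\delta_n^q)$, $\sum\epsilon_n\delta_n=\infty$ and $\alpha_n=o(\epsilon_n\delta_n)$;*

(C2) $|\epsilon_{n+1}-\epsilon_n|+\epsilon_n|\delta_{n+1}-\delta_n|=o(\epsilon_n^2\delta_n^2)$;

(C3) $\|\lambda^{n+1}-\lambda^n\|=o((\epsilon_n\delta_n)^{3/2})$.

*Then the sequence generated by Algorithm 3.1 converges to $x^*$.*

For example, one may take $\alpha_n=0$, any constant step vector, $\epsilon_n=n^{-a}$ and $\delta_n=n^{-b}$, with $0<qb<a$ and $a+2b<1$.

*Proof* Put
$$G_\delta=\mu F-\gamma(\delta V+(1-\delta)S),\qquad c_0=\mu\eta-\gamma\rho>0 .$$
Then $G_0$ is monotone and $G_\delta=(1-\delta)G_0+\delta G_1$ is $c_0\delta$-strongly monotone. These mappings have a common Lipschitz constant. Write $p=x^*$ and $\bar g=G_0p$. Since $p\in\Xi$,
$$\langle\bar g,p-x\rangle\le\|\bar g\|\,d(x,\Omega),\qquad\forall x\in H. \tag{3.2}$$

Fix $r_0>\|G_1p\|/c_0$. For $\epsilon,\delta\in(0,1]$ and $\lambda\in\Lambda_0$, let $(x,\tau)$ be given by Lemma 2.2 with $E=\epsilon G_\delta$. Then $\|D_\lambda x\|=O(\epsilon)$ and
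$$\langle D_\lambda x,x-p\rangle+(\tau+c_0\epsilon\delta)\|x-p\|^2\le\epsilon\big[(1-\delta)\langle\bar g,p-x\rangle+\delta\langle G_1p,p-x\rangle\big]. \tag{3.3}$$
In Steps 1 and 2, limits are taken as $\delta\to0$ and $\epsilon/\delta^q\to0$, uniformly in $\lambda\in\Lambda_0$.

Step 1. We prove that $\langle\bar g,p-x\rangle\le o(\delta)$.

Suppose not. Then, for some $c>0$, we have $t:=\langle\bar g,p-x\rangle\ge c\delta$ along a sequence. By (2.2) and (3.2), $t\to0$, and clearly $\epsilon/t^q\to0$. Lemma 2.4 gives semialgebraic curves $x(t),\lambda(t),\epsilon(t),\delta(t)$ with
$$\langle\bar g,p-x(t)\rangle=t,\qquad\delta(t)=O(t),\qquad\epsilon(t)=O(t^{\bar q}),\qquad\bar q>q .$$
Choose a rational $\nu$ with $q+1<\nu<\bar q+1$, and put $X=x-p$. Since $\tau=0$ unless $\|X\|=r_0$, (3.3) gives $\tau=O(\epsilon t)$. It follows that
$$\langle D_\lambda x,X\rangle=o(t^\nu),\qquad D_\lambda x=-\epsilon\big(G_0x+O(t)\big). \tag{3.4}$$
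As $\langle D_\lambda x,x-w\rangle\ge0$ for $w\in\Omega$, there is a constant $L_1\ge0$ such that
$$\langle G_0x(t),x(t)-w\rangle\le L_1t\qquad\text{for all }w\in\Omega\text{ with }\|w-p\|\le1. \tag{3.5}$$

We next construct a curve for the step vector $\lambda'$. Let $y(t)$ be given by Lemma 2.2 with step vector $\lambda'$, radius $1$ and
$$Ey=t^{\nu-1}\big(G_0y+(L_1+1)\bar g+t(y-p)\big).$$
This curve is semialgebraic. Put $Y=y-p$. We have $\|D_{\lambda'}y\|=O(t^{\nu-1})$, so $(\mathrm E_q)$ yields $d(y,\Omega)=o(t)$. Lemma 2.2, monotonicity of $G_0$ and (3.2) give
$$t^{1-\nu}\langle D_{\lambda'}y,Y\rangle+t\|Y\|^2\le(L_1+2)\langle\bar g,p-y\rangle\le o(t).$$
Hence $Y\to0$, and $D_{\lambda'}y=-Ey$ for small $t$. Moreover,
$$\langle D_{\lambda'}y,Y\rangle=o(t^\nu),\qquad\langle G_0y,Y\rangle\le o(t), \tag{3.6}$$
where the second estimate follows from $\langle Ey,Y\rangle\le0$.

Let $u_i(t)$ and $v_i(t)$ be the displacements of $(x(t),\lambda(t))$ and $(y(t),\lambda')$. By (3.4), (3.6) and Lemma 2.1(a), (c), the quantities
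$$|u|^2,\quad|v|^2,\quad\langle u_i,X\rangle,\quad\langle v_i,Y\rangle$$
are all $o(t^\nu)$. Fix $\zeta>0$, put $s=\zeta t$, and use the notation of Lemma 2.5. Lemma 2.1(b), applied to $x(s)$ and $y(t)$, gives $P_i+Q_i\le o(t^\nu)$.

Set $\Pi=\langle G_0x(s),Y(t)\rangle$ and $\Sigma=\langle G_0y(t),X(s)\rangle$. Monotonicity of $G_0$ and (3.6) give
$$\Sigma\le\langle G_0x(s),x(s)-y(t)\rangle+o(t).$$
Apply (3.5) at $s$, first with $w=P_\Omega y(t)$ and then with $w=p$. We obtain
$$\Sigma\le L_1s+o(t),\qquad\Pi+\Sigma\le L_1s+o(t).$$
The equation for $y$ and the first of these inequalities show that
$$Q=\langle D_{\lambda'}y(t),X(s)\rangle=t^{\nu-1}\big((L_1+1)s-\Sigma+o(t)\big)\ge(\zeta-o(1))t^\nu .$$
The second then gives $\Pi\le t^{1-\nu}Q+o(t)$. By (3.4),
$$P=-\epsilon(s)\big(\Pi+o(t)\big)\ge-2\epsilon(s)\,t^{1-\nu}Q=-o(Q).$$
Thus (2.4) holds, contradicting Lemma 2.5.

Step 2. We prove that $\tau=0$ eventually and that $x\to p$.

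Step 1 and (3.3) give
$$c_0\|x-p\|^2\le o(1)+\langle G_1p,p-x\rangle. \tag{3.7}$$
By the choice of $r_0$, eventually $\|x-p\|<r_0$, so that $D_\lambda x+\epsilon G_\delta x=0$. Let $\bar x$ be a cluster point. It lies in $\Omega$ by (2.2). For $w\in\Omega$,
$$\langle G_\delta w,x-w\rangle\le\langle G_\delta x,x-w\rangle\le0 .$$
Hence $\langle G_0w,\bar x-w\rangle\le0$, and Minty's lemma gives $\bar x\in\Xi$. Therefore $\langle G_1p,p-\bar x\rangle\le0$, and (3.7) yields $\bar x=p$.

Step 3. Let $z_n$ be the unique zero of $\Phi_n=(1-\beta)D_{\lambda^n}+\epsilon_nG_{\delta_n}$. We prove that $z_n\to p$ and $\|z_{n+1}-z_n\|=o(\epsilon_n\delta_n)$.

The first assertion is Step 2 with $\epsilon=\epsilon_n/(1-\beta)$. By (3.3), Step 1 and Lemma 2.1(a), the displacements of $(z_n,\lambda^n)$ satisfy $|u|^2=O(\epsilon_n\delta_n)$. Strong monotonicity, Lemma 2.1(d), (C2) and (C3) now give
$$c_0\epsilon_{n+1}\delta_{n+1}\|z_{n+1}-z_n\|\le\|\Phi_{n+1}z_n-\Phi_nz_n\|=o(\epsilon_n^2\delta_n^2).$$
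Since $\epsilon_{n+1}\delta_{n+1}\sim\epsilon_n\delta_n$ by (C2), the second assertion follows.

Step 4. We prove that $h_n:=x_n-z_n\to0$.

This is the classical argument of iterative regularization [13]. It uses only (C1), boundedness of $\{z_n\}$ and the increment estimate of Step 3. Put
$$k_n=(1-\beta)(D_{\lambda^n}x_n-D_{\lambda^n}z_n),\qquad f_n=G_{\delta_n}x_n-G_{\delta_n}z_n .$$
Then $\|k_n\|+\|f_n\|=O(\|h_n\|)$ and
$$\|h_n-k_n\|^2\le\|h_n\|^2-\tfrac{\beta}{1-\beta}\|k_n\|^2,\qquad\langle f_n,h_n\rangle\ge c_0\delta_n\|h_n\|^2 .$$
From (3.1), we have $y_n-x_n=-k_n+\epsilon_nG_{\delta_n}z_n+e_n$ and
$$h_{n+1}=h_n-k_n-\epsilon_nf_n+r_n,\qquad r_n=e_n-\epsilon_n\mu(Fy_n-Fx_n)+z_n-z_{n+1}.$$
As $\epsilon_n=o(\delta_n)$, it follows that $\|r_n\|\le O(\epsilon_n)\|k_n\|+o(\epsilon_n\delta_n)(1+\|h_n\|)$. Expanding the square gives
$$\|h_{n+1}\|^2\le(1-2c_0\epsilon_n\delta_n)\|h_n\|^2-\tfrac{\beta}{1-\beta}\|k_n\|^2+O(\epsilon_n)\|k_n\|\|h_n\|+o(\epsilon_n\delta_n)(1+\|h_n\|^2).$$
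By Young's inequality, for large $n$,
$$\|h_{n+1}\|^2\le(1-c_0\epsilon_n\delta_n)\|h_n\|^2+o(\epsilon_n\delta_n).$$
Since $\sum\epsilon_n\delta_n=\infty$, we conclude that $h_n\to0$; see [14]. Hence $x_n\to x^*$. □

We turn to the second question in Problem 1.2.

**Theorem 3.2** *Let $R_i,B_i$ be semialgebraic and let $\Omega$ be a polyhedron. If one step vector $\lambda'$ satisfies $(\mathrm E_q)$, then every step vector does. On each bounded set, the constant $k$ can be chosen uniformly for $\lambda$ in any box.*

*Proof* Suppose that the uniform bound fails on some closed ball and some box. By (2.2) and Lemma 2.4, there are bounded semialgebraic curves $x(t)$ and $\lambda(t)$, the latter in the box, with
$$d(x(t),\Omega)=t,\qquad\|D_{\lambda(t)}x(t)\|=O(t^{\bar q}),\qquad\bar q>q .$$
Choose a rational $\nu\in(q+1,\bar q+1)$, and define $y(t)$ by $D_{\lambda'}y=t^{\nu-2}(x-y)$. Put $p(t)=P_\Omega x(t)$, $X=x-p$ and $Y=y-p$.

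From $\langle D_{\lambda'}y,Y\rangle\ge0$ we get $\|X-Y\|^2+\|Y\|^2\le t^2$. Hence $\|D_{\lambda'}y\|\le t^{\nu-1}$, and $(\mathrm E_q)$ gives $d(y,\Omega)=o(t)$. Since $\|X-Y\|\ge t-d(y,\Omega)$, it follows that $Y=o(t)$.

Thus $\langle D_\lambda x,X\rangle$ and $\langle D_{\lambda'}y,Y\rangle$ are $o(t^\nu)$. With $u_i,v_i$ the displacements as before, Lemma 2.1 shows that $|u|^2$, $|v|^2$, $\langle u_i,X\rangle$ and $\langle v_i,Y\rangle$ are $o(t^\nu)$.

Fix $\zeta>0$ and put $s=\zeta t$. Write $\Omega=\{l_1\ge0,\dots,l_N\ge0\}$ with affine $l_j$. Near $0$, each $l_j(p(t))$ is either identically zero or asymptotic to a positive multiple of a power of $t$. So $l_j(p(s))$ and $l_j(p(t))$ are comparable. Consequently, for some $c=c(\zeta)>0$ and all small $t$, the four points
$$p(s)\pm c\big(p(t)-p(s)\big),\qquad p(t)\pm c\big(p(s)-p(t)\big)$$
belong to $\Omega$. The lower bound in Lemma 2.1(c), applied at these points, gives
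$$\langle u_i(s),p(t)-p(s)\rangle=o(t^\nu),\qquad\langle v_i(t),p(t)-p(s)\rangle=o(t^\nu).$$
Since $x(s)-y(t)=X(s)-Y(t)+p(s)-p(t)$, Lemma 2.1(b) now yields $P_i+Q_i\le o(t^\nu)$.

Finally, $X(t)=te+o(t)$ for a unit vector $e$. Therefore
$$Q=t^{\nu-2}\langle X(t)-Y(t),X(s)\rangle=(\zeta+o(1))t^\nu,\qquad P=\langle D_{\lambda(s)}x(s),Y(t)\rangle=o(t^\nu).$$
This contradicts Lemma 2.5. □

The next result shows that polytopes are the only compact sets with this property.

**Theorem 3.3** *There are systems with $m=3$, $B_i=0$ and semialgebraic maximal monotone $R_i$ having the following properties.*

(a) *Given any compact convex semialgebraic set $Z\subset\mathbb R^k$ that is not a polytope, one can arrange that $H=\mathbb R^{k+2}$, $\Omega=Z\times\{0\}$, and*
$$q(\lambda)=\begin{cases}3/2,&\lambda_2=\lambda_3,\\10/7,&\lambda_2\ne\lambda_3.\end{cases}$$

(b) *Given any compact interval $\mathcal I\subset(0,\infty)$, one can arrange that $H=\mathbb R^5$, that $q(\lambda)=3/2$ when $\lambda_2/\lambda_3\in\mathcal I$, and that $q(\lambda)=10/7$ otherwise.*

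*In both cases the infimum defining $q(\lambda)$ is attained.*

*Proof* We first work with a compact convex semialgebraic set $Z\subset\mathbb R^k$, affine functions $a,b$ with $b>0$ on $Z$, and concave semialgebraic $C^1$ functions $g,h$. Primes denote values at $z'$. We assume that, for some $c>0$ and all $z,z'\in Z$,

(i) $h'\le h+\langle\nabla h(z),z'-z\rangle-c\Delta^2$, where $\Delta^2=(a-a')^2+(b-b')^2$;

(ii) $h\ge0$ and $c(h+a^2)\le g\le c^{-1}(h+a^2)$;

(iii) for each $b_0\in b(Z)$ and all small $a_0>0$, some $z\in Z$ has $h=0$, $a=a_0$ and $b=b_0$.

We shall obtain $q(\lambda)=3/2$ for $\lambda_2/\lambda_3\in b(Z)$, and $q(\lambda)=10/7$ otherwise. Step 4 supplies the required data.

Step 1. We construct the operators.

Write $x=(z,w)\in\mathbb R^k\times\mathbb C$ and let $C=Z\times\mathbb C$. On $C$, put $\Psi(z,w)=|w|^3/g(z)^2$. Its value is taken to be $0$ if $w=0$, and $+\infty$ if $g(z)=0\ne w$. Put $\Psi=+\infty$ off $C$. The closed perspective $|w|^3/t^2$ is convex and nonincreasing in $t\ge0$, so $\Psi$ is convex and lower semicontinuous.

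For a small $\varkappa>0$, set $m_2=\varkappa(a^4+\mathrm ia^3)$ and $m_3=\varkappa(a^4-\mathrm iba^3)$. Define
$$R_1=\partial\Psi,\qquad R_j=N_C+M_j,\qquad M_j(z,w)=\big(-|w|^2\nabla h(z),\,(2h(z)+m_j(z))w\big)\quad(j=2,3).$$
Without $m_j$, the mapping $M_j$ is the saddle operator of $h(z)|w|^2$; compare [15]. By (i), that part contributes at least
$$c\Delta^2(|w|^2+|w'|^2)+(h+h')|w-w'|^2$$
to $\langle M_jx-M_jx',x-x'\rangle$. The remaining part contributes at least
$$\tfrac\varkappa2(a^4+a'^4)|w-w'|^2-\tfrac12|m_j-m_j'|\,|w+w'|\,|w-w'|.$$
On $Z$ we have $|m_j-m_j'|\le L\varkappa\Delta\max\{a^2,a'^2\}$, with $L$ independent of $\varkappa$. For $\varkappa\le2c/L^2$, Young's inequality gives
$$\langle M_jx-M_jx',x-x'\rangle\ge\Big(h+h'+\tfrac\varkappa4(a^4+a'^4)\Big)|w-w'|^2\qquad\text{on }C. \tag{3.8}$$
So $M_j$ is continuous and monotone on $C$, and $R_j$ is maximal monotone [16]. The minimizers of $\Psi$ form the set $Z\times\{0\}$, on which $M_j$ vanishes. Hence $\Omega=Z\times\{0\}$.

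Step 2. We prove $(\mathrm E_{3/2})$ for all $\lambda$, and $(\mathrm E_{10/7})$ when $\lambda_2/\lambda_3\notin b(Z)$.

If the asserted $(\mathrm E_q)$ fails, there is a bounded sequence of points $x$ with
$$r=d(x,\Omega)\to0,\qquad\sigma:=\|D_\lambda x\|/r=o(r^{q-1}).$$
Write $x^j=(z_j,w_j)\in C$ and $p=P_\Omega x$. Lemma 2.1(a) gives $|u|^2=O(\sigma r^2)$, so $\|x^j-x\|=o(r)$. Together with Lemma 2.1(c), this yields
$$|w_j|\sim r,\qquad\langle u_j,x^j-p\rangle=O(\sigma r^2),\qquad\sum_j\lambda_j\langle u_j,(0,\mathrm iw_j)\rangle=O(\sigma r^2). \tag{3.9}$$
For the last estimate, replace each $w_j$ by $w$, at a cost $O(|u|^2)$.

The subgradient inequality gives $\Psi(x^1)=O(\sigma r^2)$, and (3.8) applies to $x^2$ and $p$. Thus
$$g(z_1)\gtrsim(r/\sigma)^{1/2},\qquad h(z_2)+a(z_2)^4\lesssim\sigma .$$
In both cases $\sigma=o(r^{3/7})$, so $(r/\sigma)^{1/2}$ dominates both $\sigma$ and $r$. Since $g(z_1)=g(z_2)+o(r)$, condition (ii) implies
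$$a(z_2)^4\gtrsim r/\sigma. \tag{3.10}$$
Hence $\sigma^2\gtrsim r$, which is a contradiction when $q=3/2$.

Now let $q=10/7$ and $\lambda_2/\lambda_3\notin b(Z)$. By (3.10), $a(z_3)\sim a(z_2)$. Since $\Psi$ is invariant under rotations of $w$, we have $\langle u_1,(0,\mathrm iw_1)\rangle=0$. The last estimate in (3.9) becomes
$$|a(z_2)|^3\,\big|\lambda_2-\lambda_3b(z_3)+o(1)\big|\lesssim\sigma .$$
As $b(Z)$ is compact, $|a(z_2)|^3\lesssim\sigma$. With (3.10), this gives $\sigma\gtrsim r^{3/7}$, again a contradiction.

Step 3. We prove that these exponents cannot be lowered.

Use (iii) to choose $\bar x=(z,r)$ with $h(z)=0$ and $a=a(z)>0$ small. Then $g(z)\asymp a^2$. Take $\bar u_j=M_j\bar x$ for $j=2,3$, and let $\bar u_1$ be the gradient of $|w|^3/g^2$ at $\bar x$. We have
$$\bar u_1=\big(O(r^3a^{-6}),O(r^2a^{-4})\big),\qquad\bar u_j=\big(O(r^2),m_j(z)r\big).$$

With $a=r^{1/7}$, all three vectors are $O(r^{10/7})$. Lemma 2.3 gives points at distance comparable to $r$ from $\Omega$ with residual $O(r^{10/7})$. Thus $q(\lambda)\ge10/7$.

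If $\lambda_2/\lambda_3\in b(Z)$, choose $b(z)=\lambda_2/\lambda_3$ and $a=r^{1/8}$. The imaginary parts of $\lambda_2m_2$ and $\lambda_3m_3$ cancel. In the notation of Lemma 2.3, $\|\bar u\|=O(r^{3/2})$ and $U^2/r=O(r^{7/4})$. Thus $q(\lambda)\ge3/2$.

Step 4. We verify (i)–(iii) in the two cases.

For (b), use coordinates $(a,b,v)$ on $\mathbb R^3$ and take
$$Z=\{|a|\le1,\ b\in\mathcal I,\ a^2+b^2\le v\le1+(\max\mathcal I)^2\},\qquad h=v-a^2-b^2,\qquad g=v-b^2 .$$
All three conditions are immediate.

For (a), the support function $s_Z$ is semialgebraic. So it is $C^2$ on a dense open set with finitely many components. If its Hessian vanished there, $\nabla s_Z$ would take finitely many values, and $Z$ would be their convex hull. Hence there are $e,e'\in\mathbb R^k$ such that $s_Z$ is $C^2$ near $e$ and $\phi(t)=s_Z(e+te')$ has $\phi''(0)>0$. Translate $Z$ so that $\nabla s_Z(e)=0$. Then $\phi(0)=\phi'(0)=0$.

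Keep $\phi$ on a small interval $[-t_0,t_0]$. Continue it beyond each endpoint by its tangent line plus $K(t\mp t_0)^2$, and call the result $\tilde\phi$. Since $\phi$ is globally Lipschitz and $C^2$ near $\pm t_0$, we have $\tilde\phi\ge\phi$ for large $K$. The function $\tilde\phi$ is semialgebraic and strongly convex, with Lipschitz derivative. Its convex conjugate $f$ has the same properties, and $f(0)=f'(0)=0$. Put
$$a(z)=\langle e',z\rangle,\qquad b\equiv1,\qquad g(z)=-\langle e,z\rangle,\qquad h=g-f(a).$$

Strong convexity of $f$ gives (i). On $Z$ we have $ta-\tilde\phi(t)\le ta-\phi(t)\le g$ for all $t$, so $h\ge0$. Since $f(a)\asymp a^2$, (ii) follows. Finally, for small $t$, the point $\nabla s_Z(e+te')\in Z$ has $a=\phi'(t)$ and $g=t\phi'(t)-\phi(t)=f(a)$. This gives (iii). □

**Remark 3.1** In the language of [1], these systems consist of one mixed equilibrium problem ($\Theta=0$, $\varphi=\Psi$) and two variational inclusions with domain $C$. For semialgebraic $F,S,V$, Theorem 3.1 applies to them with $q=10/7$ at every step vector, including those at which $(\mathrm E_{10/7})$ is false.

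**Example 3.1** We show that Theorem 3.1 fails if the $R_i$ are not semialgebraic, even when $\Omega$ is a line.

Let $H=\mathbb R\times\mathbb C$, $m=2$ and $B_i=0$. Put $\omega_k=4^{-2^k}$, so that $\omega_{k+1}=\omega_k^2$. Define
$$\psi(r)=\min\{2,(r-1)_+\},\qquad\chi(r)=\min\{1,(r-2)_+\},$$
$$\phi(r)=4\sum_{k\ge1}\omega_k^3\psi(r/\omega_k^2),\qquad\vartheta(r)=\sum_{k\ge1}\omega_k\chi(r/\omega_k^2),$$
and let
$$R_{1,2}(a,w)=\Big(0,\ \Big(\frac{\phi(|w|)}{|w|}\pm\mathrm i\vartheta(|w|)\Big)w\Big),\qquad R_{1,2}(a,0)=0 .$$

Each summand is a rescaled copy of the Lipschitz mapping $w\mapsto(4\psi(|w|)/|w|\pm\mathrm i\chi(|w|))w$. In the polar frame, the symmetric part of its Jacobian has diagonal entries $4\psi'$ and $4\psi/r$, and off-diagonal entries $\pm r\chi'/2$. The latter vanish outside $2<r<3$. On that interval they are at most $3/2$ in modulus, while the diagonal entries are at least $2$. Hence $R_1,R_2$ are Lipschitz and monotone, and $\Omega=\mathbb R\times\{0\}$.

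*The error bound.* We claim that $(\mathrm E_2)$ holds when $\lambda_1\ne\lambda_2$. Otherwise, there are points with $r=|w|\to0$ and $\sigma=\|D_\lambda x\|/r=o(r)$. The derivation of (3.9) applies whenever $\sigma\to0$, and gives
$$|w_j|\sim r,\qquad\phi(|w_1|)\lesssim\sigma r,\qquad\big|\lambda_1\vartheta(|w_1|)|w_1|^2-\lambda_2\vartheta(|w_2|)|w_2|^2\big|\lesssim\sigma r^2. \tag{3.11}$$
Choose $k$ with $\frac32\omega_k^2\le r<\frac32\omega_k$. If $r\le4\omega_k^2$, then $\phi(|w_1|)\ge\omega_k^3\gtrsim r^{3/2}$. Otherwise $\vartheta(|w_1|)=\vartheta(|w_2|)\ge\omega_k\gtrsim r$. Either case contradicts $\sigma=o(r)$.

*Failure of convergence.* Take $\lambda^n=(1,1)$, $e_n=0$, $\mu=\gamma=\eta=1$, and
$$F(a,w)=(a+\operatorname{Re}w,\ w-a),\qquad S=I,\qquad V\equiv(1,0).$$
Then $\Xi=\Omega$ and $x^*=(1,0)$. The sequences $\epsilon_n=n^{-1/2}$ and $\delta_n=n^{-1/5}$ satisfy (C1) and (C2) with $q=2$. The point $z_n=(a,w)$ of Step 3 in the proof of Theorem 3.1 solves
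$$\operatorname{Re}w=\delta_n(1-a),\qquad D_\lambda z_n=\frac{\epsilon_n}{1-\beta}\,(0,\ a-\delta_nw).$$
Monotonicity gives $|w|^2\le a(1-a)$, so $\{z_n\}$ is bounded. As the steps are constant, the increment estimate of Step 3 remains valid. Step 4 then gives $x_n-z_n\to0$.

Consider $n=\omega^{-5}$ with $\omega=\omega_k$, so that $\delta_n=\omega$ and $\epsilon_n=\omega^{5/2}$. For large $k$ we have $|w|\le3\omega$. Indeed, otherwise (3.11) would give
$$4\omega^{3/2}\le\phi(2\omega)\le\phi(|w_1|)\lesssim\|D_\lambda z_n\|\lesssim\omega^{5/2}.$$
At $\bar x=(a,\omega)$, we have $R_j\bar x=O(\omega^2)$ and $R_1\bar x+R_2\bar x=O(\omega^3)$. Therefore (2.3) yields
$$-O(\omega^4)\le\langle D_\lambda z_n,z_n-\bar x\rangle=\frac{\omega^{5/2}}{1-\beta}\big(-\omega a^2+O(\omega^3)\big).$$
Thus $a\to0$ along this subsequence. So $(0,0)\ne x^*$ is a cluster point of $\{x_n\}$.

**Remark 3.2** Theorem 3.1 makes no assumption on the iterates. By contrast, the hypothesis $\|x_n-y_n\|=o(\epsilon_n^2)$ of [1], combined with the conclusions obtained there, forces $(\mu F-\gamma S)x^*=0$. To see this, divide the last line of (3.1), minus $x_n$, by $\epsilon_n$ and pass to the limit. The range $\gamma\le\mu\eta$ also contains the range allowed in [1].

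On the other hand, our results are finite-dimensional, $\beta$ is constant, the step sizes stay away from the endpoints of their intervals, and our condition on the variation of $\delta_n$ is stronger than that of [1]. We do not claim that $\epsilon_n=o(\delta_n^q)$ is necessary for convergence, and Theorem 3.3(a) does not address unbounded sets.
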